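# Sparse or Spiked? Deciding Between Gaussian Models in Linear Time with Dimension-Free Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When variables far outnumber samples, Gaussian data are usually modeled either by a sparse graph or by a few strong factors. We determine how many samples are needed to decide between the two. For a fixed number of strong, delocalized spikes, tested against all Gaussian graphical models of maximum degree $d$, the answer is $\Theta(d)$. The number of variables $N$ does not enter, not even through a logarithm. For the lower bound, we show that $T$ samples from *any* $K$-factor model are within total variation $\mathcal O(KT/d)$ of $T$ samples from a random graphical model of degree $d$. For the upper bound, we give a spectral test that runs in $\mathcal O(NT^2)$ time and $\mathcal O(NT)$ space. It needs no assumption on the edge weights or the conditioning of the sparse model. The test rests on a new inequality: a sparse precision matrix cannot produce a delocalized spike without disturbing the rest of its spectrum.

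## 1 Introduction

With $N$ variables and $T\ll N$ samples, an inverse covariance matrix can only be estimated under a structural assumption. The usual one is that its graph is sparse. Honorio and Jaakkola (2013) argued for a different one. Their Riccati estimator is a multiple of the identity plus a low-rank matrix. They computed it from one singular value decomposition, analyzed it under the spiked covariance model, and found that it predicts gene expression data better than sparse estimators do.

Such a comparison concerns two particular estimators. It does not say whether the data can rule out either description. The distinction matters, because one description attributes dependence to direct interactions and the other to common causes. One might expect that many variables make the decision easy, since each carries some evidence. One might also expect that they make it hard, since there are more graphs to exclude. We show that neither happens.

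We make four contributions. First, we prove that every $K$-factor model can be imitated, for $T$ samples, by a random graphical model of degree $\mathcal O(KT)$. This holds for all loadings and all $N$. Second, for equal loadings and $N\to\infty$, we show that the imitating model can be attractive and spectrally close to the truth. Third, we prove a deterministic inequality that limits how far a precision matrix can be both sparse and a low-rank change of the identity. Finally, we turn that inequality into a linear-time test that uses $\mathcal O(Kd)$ samples.

## 2 Background

Table 1 lists our notation. The symbols $C$ and $c$ denote positive absolute constants that may change from line to line.

Table 1: Notation.

| Notation | Description |
|---|---|
| $\Vert\mathbf v\Vert$, $\Vert\mathbf v\Vert_p$ | Euclidean and $\ell_p$ norms of a vector |
| $\Vert\mathbf A\Vert_2$, $\Vert\mathbf A\Vert_{\mathfrak F}$ | spectral and Frobenius norms |
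| $\langle\mathbf A,\mathbf B\rangle$ | $\mathrm{tr}(\mathbf A^\top\mathbf B)$ |
| $\mathcal P_{\mathbf\Sigma}^T$ | law of an $N\times T$ matrix with independent $\mathcal N(\mathbf 0,\mathbf\Sigma)$ columns |
| $\mathrm{TV}$, $\chi^2$ | total variation and chi-square divergence, with $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ |
| $(N)_k$ | $N(N-1)\cdots(N-k+1)$ |

The *degree* of a Gaussian model with covariance $\mathbf\Sigma\succ\mathbf 0$ is the largest number of nonzero off-diagonal entries in a row of $\mathbf\Omega=\mathbf\Sigma^{-1}$. A *$K$-factor model* has $\mathbf\Sigma=\mathbf L\mathbf L^\top+\mathbf\Psi$, where $\mathbf L\in\mathbb R^{N\times K}$ and $\mathbf\Psi\succ\mathbf 0$ is diagonal. It is *spiked* if $\mathbf\Psi$ is a multiple of $\mathbf I$ (Johnstone, 2001).

One way to choose between these models is to fit them. The number of samples needed to recover a sparse graph grows at least like $\log N$ (Wang et al., 2010). The standard guarantee for $\ell_1$ regularization also assumes incoherence (Ravikumar et al., 2011). The method of Misra et al. (2020) avoids such assumptions but takes time $N^{\mathcal O(d)}$. Chandrasekaran et al. (2012) separate a sparse part from a low-rank part with a sample size at least proportional to $N$. Neykov et al. (2019) test graph properties within a sparse model, again with a cost in $\log N$. Farnè (2026) studies the detection of a factor when the links are declared in advance.

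The choice between networks and common causes is also debated in psychometrics (van Bork et al., 2021; Kistermann et al., 2026). We know of no earlier determination of its sample complexity. Spectral sparsification has been used to approximate attractive Gaussian models (Echave-Sustaeta Rodríguez et al., 2026), but a fixed spectral error allows a statistical divergence that grows with $N$.

Several of our tools have precedents. Eldan (2015) showed that one missing direction of variance is hard to detect, and Kelner et al. (2024) used a nearly singular sparse direction as evidence of computational hardness. Our test starts from a trimmed form of the sphericity statistic of John (1971); see Cai and Ma (2013) for the minimax theory of such quadratic tests. Lemma 6 adapts the treatment of permutation mixtures by elementary symmetric polynomials and complex Gaussians in Han and Niles-Weed (2024).

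We use three published inequalities.

* (Carbery & Wright, 2001) If $p$ is a nonzero polynomial of degree at most 8 in independent Gaussian variables, then $\mathbb P(|p|\le\varepsilon\,\mathbb E|p|)\le C\varepsilon^{1/8}$.
* (Chatterjee, 2009) If $f$ is a polynomial in standard Gaussian variables, its total variation distance from the normal law with the same mean and variance is at most $C(\mathbb E\|\nabla f\|^4\,\mathbb E\|\nabla^2f\|_2^4)^{1/4}/\mathrm{Var}f$.
* (Davidson & Szarek, 2001) If $r\le T/16$, the singular values of an $r\times T$ standard Gaussian matrix lie in $[\sqrt T/2,2\sqrt T]$ with probability at least $1-2e^{-T/32}$.

## 3 Problem Setup

Some spiked models are sparse, for example $\mathbf I+\theta\mathbf e_1\mathbf e_1^\top$. We therefore ask that the spikes be spread over the variables.

**Definition 1.** *Let $\mathcal S(d)$ be the set of all $N\times N$ covariances $\mathbf\Sigma\succ\mathbf 0$ of degree at most $d$. For $\Lambda\ge1$, let $\mathcal F(K,\theta,\Lambda)$ be the set of covariances $\sigma^2(\mathbf I+\mathbf L\mathbf L^\top)$, with $\sigma>0$ and $\mathbf L\in\mathbb R^{N\times K}$, such that $\|\mathbf L\mathbf L^\top\|_2\ge\theta$ and*

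$$\|\mathbf u\|_4^4\le\frac\Lambda N\|\mathbf u\|^4\quad\text{for all }\mathbf u\in\mathrm{range}(\mathbf L).\tag{1}$$

*Let $T^*$ be the least number of samples with which some test decides between $\mathcal S(d)$ and $\mathcal F(K,\theta,\Lambda)$, with error probability at most $1/10$ for every model in either class.*

The graph, its weights, the loadings and the noise level are all unknown. For fixed $K$ and large $N$, Gaussian loadings satisfy eq.(1) with $\Lambda=\mathcal O(1)$ with high probability. In the scaling used by Honorio and Jaakkola (2013), $\theta$ is of order $N$.

Our main result is the following. It is proved in Section 4.5.

**Theorem 2.** *There is an absolute constant $C$ such that, if $1\le K\le\sqrt N$, $\theta\ge N^{3/4}$ and $1\le d\le N/(C\Lambda K)$, then*

$$\frac d{160}<T^*\le C\Lambda Kd.\tag{2}$$

*The upper bound is attained in $\mathcal O(NT^2)$ time and $\mathcal O(NT)$ space, where $T$ is the number of samples used.*

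## 4 Lower Bounds and a Linear-Time Test

### 4.1 Every Factor Model Can Be Imitated

The idea is to store the factors inside the observed variables. If the noise in a group of variables satisfies $K$ linear relations, the factors can be read from that group. Passing them from one group to the next gives a Markov chain, whose graph is sparse. First, we show that one hidden relation is almost invisible.

**Lemma 3.** *Split a set of coordinates into parts of sizes $n_1,n_2\ge b$, where $b\ge8T$. Draw $\mathbf a$ by choosing a uniform $b$-subset of the first part and then a uniform unit vector supported on it. Draw $\mathbf c$ independently in the same way from the second part. Let $\mathbf A=\mathbf a\mathbf c^\top+\mathbf c\mathbf a^\top$. Then*

$$\chi^2\left(\mathbb E\,\mathcal P^T_{\mathbf I+\mathbf A}\,\big\|\,\mathcal P^T_{\mathbf I}\right)\le\frac{2T^2}{n_1n_2}.\tag{3}$$

*In particular, the mixture has a density, although each $\mathbf I+\mathbf A$ has the null vector $\mathbf a-\mathbf c$.*

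*Proof.* The divergence is lower semicontinuous under weak convergence. It therefore suffices to prove eq.(3) with $\rho\mathbf A$ in place of $\mathbf A$, for $0<\rho<1$. Let primes denote an independent copy. Gaussian integration gives

$$1+\chi^2=\mathbb E\det(\mathbf I-\rho^2\mathbf A\mathbf A')^{-T/2}=\mathbb E\left(1-\rho^2\,\mathbf a^\top\mathbf a'\,\mathbf c^\top\mathbf c'\right)^{-T}.$$

Let $\xi$ be one coordinate of a uniform unit vector in $\mathbb R^b$. Given $\mathbf a'$ and the support $S$ of $\mathbf a$, the product $\mathbf a^\top\mathbf a'$ has the law of $\xi\|\mathbf a'_S\|$. Its odd moments vanish. For $k\ge1$,

$$\mathbb E(\mathbf a^\top\mathbf a')^{2k}\le\mathbb E\xi^{2k}\;\mathbb E\|\mathbf a'_S\|^2=\frac b{n_1}\mathbb E\xi^{2k}.$$

The same b/n bound holds for $\mathbf c$, with $n_2$. Expanding the power gives

$$\chi^2\le\frac{b^2}{n_1n_2}\sum_{k\ge1}t_k,\qquad t_k=\binom{T+2k-1}{2k}(\mathbb E\xi^{2k})^2.$$

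We have $t_1\le T^2/b^2$. Since $\mathbb E\xi^{2k+2}/\mathbb E\xi^{2k}=(2k+1)/(b+2k)$,

$$\frac{t_{k+1}}{t_k}\le\left(\frac{T+2k+1}{b+2k}\right)^2\le\frac{T+2k+1}{b+2k}.$$

Summing $(b+2k)t_{k+1}\le(T+2k+1)t_k$ over $k\le J$ yields $(b-T-3)\sum_{k=2}^Jt_k\le(T+3)t_1$. As $b\ge2T+6$, we get $\sum_kt_k\le2t_1$. □

Next, we hide many relations and build the graphical model.

**Theorem 4.** *Let $\mathbf\Sigma$ be any $K$-factor model on any number of variables, and let $d\ge160KT$. There is a random covariance $\widetilde{\mathbf\Sigma}\in\mathcal S(d)$ such that*

$$\mathrm{TV}\left(\mathcal P^T_{\mathbf\Sigma},\ \mathbb E\,\mathcal P^T_{\widetilde{\mathbf\Sigma}}\right)\le\frac{20KT}d.\tag{4}$$

*Proof.* We may assume that $N>d$, since otherwise $\mathbf\Sigma\in\mathcal S(d)$. Rescaling variables preserves graphs, so take $\mathbf\Psi=\mathbf I$. After an arbitrarily small change in total variation, we may also assume that every $K$ rows of $\mathbf L$ are linearly independent. Set

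$$b=\lfloor d/(20K)\rfloor\ge8T,\qquad J=\lfloor N/(5Kb)\rfloor\ge4.$$

*The noise.* Split the variables into two halves. Draw $KJ$ pairs $(\mathbf a_j,\mathbf c_j)$ in turn as in Lemma 3, each time among the variables not yet used. At least $\lfloor N/2\rfloor-N/5\ge N/4$ variables remain in each half at all times.

Let $\nu_k$ be the mixture law of $T$ samples with covariance $\mathbf I+\sum_{j\le k}(\mathbf a_j\mathbf c_j^\top+\mathbf c_j\mathbf a_j^\top)$. Condition on the first $k-1$ pairs. The rows that they use have the same law under $\nu_{k-1}$ and $\nu_k$, and are independent of the other rows. Lemma 3 applies to the other rows and gives $\mathrm{TV}(\nu_{k-1},\nu_k)\le4T/N$. Hence

$$\mathrm{TV}(\nu_{KJ},\mathcal P_{\mathbf I}^T)\le\frac{4KJT}N\le\frac{4T}{5b}\le\frac{18KT}d.\tag{5}$$

*The model.* Divide the variables into $J$ groups of nearly equal size, by a rule that depends only on the supports, so that each group contains the supports of $K$ pairs. Each group has at most $6.25Kb+1$ variables. Let $\mathbf L_g$ be the rows of $\mathbf L$ in group $g$. Let the $K$ columns of $\mathbf V_g$ be the null vectors $\mathbf a_j-\mathbf c_j$ of that group.

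The matrix $\mathbf V_g^\top\mathbf L_g$ is almost surely invertible. Indeed, given the supports, its determinant is analytic on a connected product of spheres, so we need only show that it is not identically zero. Take the $\mathbf a_j$ to be coordinate vectors and average over the signs of the $\mathbf c_j$. By multilinearity, the average determinant is a $K\times K$ minor of $\mathbf L$, which is nonzero.

Now fix the pairs and a number $\delta>0$. Generate one sample by

$$\mathbf f_1\sim\mathcal N(\mathbf 0,\mathbf I_K),\qquad\mathbf f_{g+1}=\mathbf f_g+\delta\boldsymbol\zeta_g,\qquad\mathbf x_g=\mathbf L_g\mathbf f_g+\boldsymbol\epsilon_g.$$

Here the $\boldsymbol\zeta_g$ are independent standard Gaussian vectors, and $\boldsymbol\epsilon$ is independent noise with the covariance that defines $\nu_{KJ}$.

The $\boldsymbol\epsilon_g$ are independent, and each is a nondegenerate Gaussian on $\ker\mathbf V_g^\top$. Since $\mathbf V_g^\top\mathbf x_g=\mathbf V_g^\top\mathbf L_g\mathbf f_g$, the map $(\mathbf f_g,\boldsymbol\epsilon_g)\mapsto\mathbf x_g$ is a linear bijection. So $\mathbf x$ is a nondegenerate Gaussian whose log-density couples only equal or consecutive groups. Its degree is at most $3(6.25Kb+1)-1\le20Kb\le d$.

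*The comparison.* The data matrix has the form $\mathbf L\mathbf F+\mathbf E+\delta\mathbf H$, where $\mathbf F$ is standard Gaussian and independent of $\mathbf E\sim\nu_{KJ}$. Given only the supports, $\mathbf E$ is independent of $(\mathbf F,\mathbf H)$. It also has a density, by Lemma 3 with $n_1=n_2=b$. Translation is continuous in $L^1$, so as $\delta\to0$ the law of the data converges in total variation to that of $\mathbf L\mathbf F+\mathbf E$. For small $\delta$, eq.(5) gives eq.(4). □

**Remark 5.** *The theorem also removes hidden factors from a model that already has interactions. Let $\mathbf\Sigma=\mathbf L\mathbf L^\top+(\mathbf B^\top\mathbf B)^{-1}$, where $\mathbf B$ is invertible with at most $k$ nonzero entries in each row and column. Then $\mathbf B\mathbf x$ follows a $K$-factor model. So eq.(4) holds with models of degree at most $k^2(d+1)$.*

### 4.2 Imitation Without Near Singularity

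The models in Theorem 4 are nearly singular. Here we show that the order of the lower bound does not depend on this feature. We start with a general fact about hidden permutations.

**Lemma 6.** *Fix $T$ and $0<\eta\le1/8$. Let $\mathbf R_N$ be $N\times N$ covariance matrices with unit diagonal, $\mathbf R_N\mathbf 1=\mathbf 1$ and $\|\mathbf R_N-\mathbf I\|_2\le\eta$. Let $\mathcal Q_N$ be the law obtained from $\mathcal P^T_{\mathbf R_N}$ by permuting the rows uniformly at random. Then*

$$\limsup_{N\to\infty}\mathrm{TV}(\mathcal Q_N,\mathcal P_{\mathbf I}^T)\le2T\eta^2.$$

*Proof.* We may assume that $T\eta^2\le1/2$. We first show that symmetric polynomials of bounded degree give nearly optimal tests, and then analyze those tests. Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^T$. Norms of functions are taken under $\mathcal P=\mathcal P_{\mathbf I}^T$.

*Step 1: a conditional bound.* Write $\mathbf R_N=(1-\eta)\mathbf I+\eta\mathbf B$. Then $\mathbf B$ has unit diagonal and $\mathbf 0\preceq\mathbf B\preceq2\mathbf I$. By the Schur product theorem, the same holds for its entrywise powers.

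Before permutation, the data are $\sqrt\eta\,\mathbf M+\sqrt{1-\eta}\,\mathbf Z$, with independent $\mathbf M\sim\mathcal P_{\mathbf B}^T$ and $\mathbf Z\sim\mathcal P$. Write $\mathbf m_i$ and $\mathbf x_i$ for rows. By Mehler's formula, the likelihood ratio given $\mathbf M$ is

$$\ell_{\mathbf M}=\mathbb E_\pi\prod_i\Big(1+\sum_{\alpha\ne0}\eta^{|\alpha|/2}h_\alpha(\mathbf m_{\pi(i)})h_\alpha(\mathbf x_i)\Big).$$

Let $\ell_{\mathbf M,n}$ be its component of total Hermite degree $n$. Define $\boldsymbol\phi_i=((2\eta)^{|\alpha|/2}h_\alpha(\mathbf m_i))_{\alpha\ne0}$, which is almost surely square summable. Parseval's identity gives

$$\Gamma:=\sum_n2^n\|\ell_{\mathbf M,n}\|_{L^2}^2=\sum_{k=0}^N\binom Nk\Big\|\frac1{(N)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\boldsymbol\phi_{i_1}\otimes\cdots\otimes\boldsymbol\phi_{i_k}\Big\|^2.$$

Let $\mathbf g$ be a standard complex Gaussian vector in the span of the $\boldsymbol\phi_i$. Put $y_i=\boldsymbol\phi_i^\top\mathbf g$, and let $p_k(y)$ be the elementary symmetric polynomials. A symmetric $k$-tensor $\mathbf t$ satisfies $\mathbb E|\langle\mathbf t,\mathbf g^{\otimes k}\rangle|^2=k!\|\mathbf t\|^2$. Using $(N)_k\ge(N/e)^k$ and the invariance of $\mathbf g$ under a change of phase,

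$$\Gamma=\sum_k\frac{\mathbb E_{\mathbf g}|p_k(y)|^2}{(N)_k}\le\mathbb E_{\mathbf g}\prod_i\left|1+\sqrt{e/N}\,y_i\right|^2.$$

Set $\mathbf u=\sqrt{e/N}\sum_i\boldsymbol\phi_i$ and $\mathbf S=(e/N)\sum_i\boldsymbol\phi_i\boldsymbol\phi_i^\top$. Apply $|1+z|^2\le\exp(2\,\mathrm{Re}\,z+|z|^2)$ and integrate. If $\|\mathbf S\|_2\le3/4$, this gives

$$\Gamma\le\det(\mathbf I-\mathbf S)^{-1}\exp\left(\mathbf u^\top(\mathbf I-\mathbf S)^{-1}\mathbf u\right)\le\exp\left(4\,\mathrm{tr}\,\mathbf S+4\|\mathbf u\|^2\right).$$

For $\alpha\ne0$, the sum $N^{-1/2}\sum_ih_\alpha(\mathbf m_i)$ has mean zero and variance at most 2. Also $\sum_\alpha(2\eta)^{|\alpha|}<\infty$. So $\mathbb E\|\mathbf u\|^2$ and $\mathbb E\,\mathrm{tr}\,\mathbf S$ are bounded independently of $N$.

The same variance bound shows that each entry of $\mathbf S$ converges in probability to the corresponding entry of $e\,\mathrm{diag}((2\eta)^{|\alpha|})$. The expected trace outside a large finite set of indices is uniformly small. Thus $\|\mathbf S\|_2\to2e\eta<3/4$ in probability.

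*Step 2: reduction to polynomials.* Fix $\delta>0$. By Step 1 there is a constant $A$ such that $\mathbb P(\Gamma>A)\le\delta$ for all large $N$. Choose $n_0$ with $A2^{-n_0}\le\delta^2$, and set

$$\ell'=\mathbb E_{\mathbf M}\Big[1[\Gamma\le A]\sum_{n\le n_0}\ell_{\mathbf M,n}\Big].$$

This function is within $2\delta$ of $d\mathcal Q_N/d\mathcal P$ in $L^1$. Therefore

$$\mathrm{TV}(\mathcal Q_N,\mathcal P)\le\mathcal Q_N(\ell'>1)-\mathcal P(\ell'>1)+4\delta.\tag{6}$$

Now $\ell'$ is a polynomial of degree at most $n_0$ that is symmetric in the rows. By inclusion–exclusion on coinciding row indices, it is a polynomial of degree at most $n_0$ in the finitely many statistics

$$Y_\alpha=N^{-1/2}\sum_ih_\alpha(\mathbf x_i),\qquad1\le|\alpha|\le n_0.$$

*Step 3: the limit.* Under $\mathcal Q_N$, the $Y_\alpha$ are centered and uncorrelated. For $|\alpha|=k$ their variance is $v_k=N^{-1}\sum_{ij}(\mathbf R_N)_{ij}^k$. We have $v_1=1$. For $k\ge2$ we have $|v_k-1|\le\eta^k$, because each row of $\mathbf R_N-\mathbf I$ has norm at most $\eta$.

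Regard a fixed linear combination $f$ of the $Y_\alpha$ as a function of standard Gaussian variables. It has $\mathbb E\|\nabla f\|^4=\mathcal O(1)$. Its Hessian in the rows is block diagonal, so $\mathbb E\|\nabla^2f\|_2^4=\mathcal O(1/N)$. Pass to a subsequence that attains the limit superior and on which the $v_k$ converge, and keep the same names for their limits. By Chatterjee's inequality, $(Y_\alpha)$ converges in law to $\bigotimes\mathcal N(0,v_{|\alpha|})$ under $\mathcal Q_N$, and to $\bigotimes\mathcal N(0,1)$ under $\mathcal P$.

The Kullback–Leibler divergence between these limits is at most $\frac12\sum_{k\ge2}T^k\eta^{2k}\le T^2\eta^4$. So their total variation distance is at most $T\eta^2$.

If $\ell'=1$ identically, the event in eq.(6) is empty. Otherwise, normalize the coefficients of $\ell'-1$ as a polynomial in $(Y_\alpha)$, and pass to a further subsequence on which they converge. The limit polynomial is nonzero, so its zero set is null under both Gaussian laws. Hence eq.(6) bounds the limit superior by $T\eta^2+4\delta$. Let $\delta\to0$. □

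We apply the lemma to vertex-transitive $d$-regular graphs whose adjacency eigenvalues, apart from the largest, are at most $2\sqrt d$ in absolute value. There are infinitely many such graphs whenever $d-1$ is a prime congruent to 1 modulo 4 (Lubotzky et al., 1988).

**Theorem 7.** *Fix $T$, $d\ge1600$ and a sequence of such graphs on $N\to\infty$ vertices. Let $\mathbf\Sigma=\mathbf I+\theta\mathbf 1\mathbf 1^\top/N$, where $\theta>0$ may depend on $N$. There is a random $\widetilde{\mathbf\Sigma}\in\mathcal S(d)$ with nonnegative partial correlations such that*

$$\left(1-\tfrac5{\sqrt d}\right)\mathbf\Sigma\preceq\widetilde{\mathbf\Sigma}\preceq\left(1+\tfrac5{\sqrt d}\right)\mathbf\Sigma,\qquad\limsup_{N\to\infty}\mathrm{TV}\left(\mathcal P^T_{\mathbf\Sigma},\mathbb E\,\mathcal P^T_{\widetilde{\mathbf\Sigma}}\right)\le\frac{50T}d.$$

*Proof.* Let $\mathbf W$ be the adjacency matrix divided by $d$. For $0\le\rho<1$, consider $s(\mathbf I-\rho\mathbf W)^{-1}$, where $s>0$ makes the eigenvalues on $\mathbf 1^\perp$ average to 1. The ratio of any two of these eigenvalues is at most $(\sqrt d+2)/(\sqrt d-2)$. So they all lie within $\eta=5/\sqrt d$ of 1.

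The remaining eigenvalue $s/(1-\rho)$ moves continuously from 1 to infinity as $\rho$ goes from 0 to 1. Choose $\rho$ so that it equals $1+\theta$. The matrix is then $\mathbf R_N+\theta\mathbf 1\mathbf 1^\top/N$, with $\mathbf R_N\mathbf 1=\mathbf 1$, $\|\mathbf R_N-\mathbf I\|_2\le\eta$ and $\mathrm{tr}\,\mathbf R_N=N$. By vertex transitivity, $\mathbf R_N$ has unit diagonal.

Relabel the vertices uniformly at random and apply Lemma 6. Adding the same independent factor to both laws cannot increase their distance. □

### 4.3 Spikes of Sparse Models

We now turn to the upper bound. The next result says that in a sparse model, a spike spread over $n$ variables forces a squared spectral deviation from the identity of order at least $n/d$.

**Theorem 8.** *Let $\mathbf\Sigma\in\mathcal S(d)$ have eigenvalues $\lambda_j$, and let $\Delta=\sum_j\min\{(\lambda_j-1)^2,1\}$. If $\|\mathbf\Sigma\mathbf v\|\ge2\|\mathbf v\|$, then $\mathbf w=\mathbf\Sigma\mathbf v-\mathbf v$ satisfies*

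$$\|\mathbf w\|_1^2\le100(d+1)\,\Delta\,\|\mathbf w\|^2.\tag{7}$$

*In particular, eq.(7) holds for every eigenvector whose eigenvalue is at least 2.*

*Proof.* Let $a(\lambda)=\min(\lambda-1,1)$, $\mathbf A=a(\mathbf\Sigma)$ and $\alpha_i=\|\mathbf A\mathbf e_i\|^2$, so that $\sum_i\alpha_i=\Delta$. For every $\lambda>0$,

$$|(1+a(\lambda))(\lambda^{-1}-1)|\le2|a(\lambda)|.$$

Hence $\mathbf y_i=(\mathbf\Omega-\mathbf I)\mathbf e_i$ satisfies $\|(\mathbf I+\mathbf A)\mathbf y_i\|\le2\sqrt{\alpha_i}$.

The vector $\mathbf y_i$ is supported on the set $S_i$ formed by $i$ and its neighbors. Call $i$ *good* if $\sum_{j\in S_i}\alpha_j\le1/4$. Each index lies in at most $d+1$ of the sets $S_i$, so at most $4(d+1)\Delta$ indices are not good. For good $i$, the Cauchy–Schwarz inequality gives $\|\mathbf A\mathbf y_i\|\le\|\mathbf y_i\|/2$. Therefore $\|\mathbf y_i\|\le4\sqrt{\alpha_i}$.

Put $\mathbf u=\mathbf\Sigma\mathbf v$. Then $w_i=-\mathbf y_i^\top\mathbf u$ and $\|\mathbf u\|\le2\|\mathbf w\|$. It follows that

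$$\sum_{i\text{ good}}|w_i|\le4\sum_i\sqrt{\alpha_i}\,\|\mathbf u_{S_i}\|\le8\sqrt{(d+1)\Delta}\,\|\mathbf w\|.$$

The other indices contribute at most $2\sqrt{(d+1)\Delta}\,\|\mathbf w\|$. □

The models of Theorem 7 with $\theta\ge1$ show that eq.(7) is tight up to its constant.

### 4.4 A Spectral Test

The test looks for a flat bulk together with a delocalized spike. By Theorem 8, a sparse model cannot have both.

**Definition 9.** *Take five independent batches $\mathbf X_0,\dots,\mathbf X_4\in\mathbb R^{N\times T}$. Let $g_1\ge\dots\ge g_T$ be the eigenvalues of $\mathbf G=\mathbf X_0^\top\mathbf X_0$, and let $\mathbf q$ be a top unit eigenvector. Compute*

$$\bar g=\frac1{T-K}\sum_{t>K}g_t,\qquad D=\sum_{t>K}(g_t-\bar g)^2,\qquad\widehat\sigma^2=\frac{\bar g}N,\qquad\widehat\theta=\frac{g_1-\bar g}T,$$

$$\mathbf v=\mathbf X_0\mathbf q,\qquad\mathbf y^{(k)}=\tfrac1T\mathbf X_k\mathbf X_k^\top\mathbf v-\widehat\sigma^2\mathbf v,\qquad m=\sum_{i=1}^N\prod_{k=1}^4y_i^{(k)}.$$

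*For suitable absolute constants $C_1,C_2,C_3$, the test* rejects sparsity *if all of the following hold:*

$$\text{(a) }D\le(T^2+C_1KT)N\widehat\sigma^4,\qquad\text{(b) }\widehat\theta\ge C_2\widehat\sigma^2\sqrt{\frac NT},\qquad\text{(c) }|m|\le\frac{T^3\widehat\theta^6}{C_3KdN}.$$

The cost is one thin singular value decomposition and a constant number of matrix-vector products. The analysis uses the following standard estimates.

**Lemma 10.** *Let $\mathbf E=\sum_j\lambda_j(\mathbf z_j\mathbf z_j^\top-\mathbf I)$, with independent standard Gaussian $\mathbf z_j\in\mathbb R^T$ and $0\le\lambda_j\le\lambda$. Let $F^2=\sum_j\lambda_j^2$, and fix a symmetric matrix $\mathbf B$. With probability at least $0.99$,*

$$\|\mathbf E\|_2\le C(\sqrt TF+T\lambda),\qquad\left|\|\mathbf E\|_{\mathfrak F}^2-T^2F^2\right|\le C(TF^2+T^2\lambda^2),$$

$$|\mathrm{tr}\,\mathbf E|\le C\sqrt TF,\qquad|\langle\mathbf B,\mathbf E\rangle|\le CF\|\mathbf B\|_{\mathfrak F}.$$

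*Proof.* The first bound follows from Bernstein's inequality on a $1/4$-net of the sphere. The last two follow from Chebyshev's inequality, since $\mathbb E\langle\mathbf B,\mathbf E\rangle^2=2F^2\|\mathbf B\|_{\mathfrak F}^2$.

For the second, put $\mathbf Y_j=\mathbf z_j\mathbf z_j^\top-\mathbf I$ and expand $\|\mathbf E\|_{\mathfrak F}^2=\sum_{jk}\lambda_j\lambda_k\langle\mathbf Y_j,\mathbf Y_k\rangle$. Each $\|\mathbf Y_j\|_{\mathfrak F}^2=\|\mathbf z_j\|^4-2\|\mathbf z_j\|^2+T$ has mean $T^2+T$ and variance at most $CT^3$. The products $\langle\mathbf Y_j,\mathbf Y_k\rangle$ with $j<k$ are centered and uncorrelated, with variance $2(T^2+T)$. So the total variance is at most $C(T^3\lambda^2F^2+T^2F^4)$, and Chebyshev's inequality applies. □

**Theorem 11.** *The constants in Definition 9 and an absolute constant $C_0$ can be chosen so that the following holds whenever $d\ge1$ and $C_0K\le T\le N$.*

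*i. Under every $\mathbf\Sigma\in\mathcal S(d)$, the test rejects sparsity with probability at most $1/10$.*

*ii. Under every $\mathbf\Sigma\in\mathcal F(K,\theta,\Lambda)$, it rejects sparsity with probability at least $9/10$, provided that $K\le\sqrt N$ and*

$$T\ge C_0\left(\Lambda Kd+\frac N{\theta^2}+\frac{\sqrt N\,(Kd)^{1/3}}{\theta^{2/3}}\right).\tag{8}$$

*Proof.* We choose the constants in the order $C_1,C_2,C_3,C_0$. The value of $C_1$ is dictated by part ii, and those of $C_2$ and $C_3$ by part i.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $\mathbf\Sigma$. Then $\mathbf G=\sum_j\lambda_j\mathbf z_j\mathbf z_j^\top$ with independent standard Gaussian $\mathbf z_j$. In the eigenbasis of $\mathbf\Sigma$, the vector $\mathbf v$ has coordinates $\sqrt{\lambda_j}\,\mathbf z_j^\top\mathbf q$. Given $\mathbf X_0$, the $\mathbf y^{(k)}$ are independent with mean $\mathbf w=(\mathbf\Sigma-\widehat\sigma^2\mathbf I)\mathbf v$.

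Let $\mathcal R$ be the set of matrices $s\mathbf I+\mathbf R$ with $s\in\mathbb R$, $\mathbf R\succeq\mathbf 0$ and $\mathrm{rank}\,\mathbf R\le K$. By the Hoffman–Wielandt inequality, $D$ is the squared Frobenius distance from $\mathbf G$ to $\mathcal R$.

**Part i.** Let $r$ be a sufficiently large constant multiple of $K$. We may assume that $r\le T/16$. Define

$$\mathbf M=\sum_{j\le r}\lambda_j\mathbf z_j\mathbf z_j^\top,\qquad\tau=\sum_{j>r}\lambda_j,\qquad F^2=\sum_{j>r}\lambda_j^2,\qquad s_p=\sum_{K<j\le r}\lambda_j^p,$$

and write $\mathbf G=\mathbf M+\tau\mathbf I+\mathbf E$. Let $\mathbf B$ be $\mathbf M$ minus its nearest point in $\mathcal R$. This matrix is independent of $\mathbf E$.

With probability at least $0.97$, three events hold together. The first is Lemma 10 for $\mathbf E$ and $\mathbf B$, with $\lambda=\lambda_{r+1}$. The second is the singular value bound of Section 2 for $(\mathbf z_1,\dots,\mathbf z_r)$. The third is

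$$\bar g\le\tau+s_1+C\sqrt{(F^2+s_2)/T}.\tag{9}$$

For eq.(9), note that $(T-K)\bar g$ is at most the trace of $\mathbf G$ on the orthogonal complement of $\mathbf z_1,\dots,\mathbf z_K$. That trace is a sum of independent chi-square variables with $T-K$ degrees of freedom and weights $\lambda_j$, $j>K$. Chebyshev's inequality then applies. We work on these three events.

*Step 1: $D$ is large unless the population bulk is flat.* Write $D=\|\mathbf H+\mathbf E\|_{\mathfrak F}^2$, where $\mathbf M-\mathbf H\in\mathcal R$. Then $\|\mathbf B\|_{\mathfrak F}\le\|\mathbf H\|_{\mathfrak F}$. Also $\mathbf H-\mathbf B=s\mathbf I+\mathbf J$ with $\mathrm{rank}\,\mathbf J\le2K$. This difference has the eigenvalue $s$ with multiplicity at least $T/2$, so $|s|\sqrt T+\|\mathbf J\|_{\mathfrak F}\le C\|\mathbf H\|_{\mathfrak F}$. Therefore

$$|\langle\mathbf H,\mathbf E\rangle|\le C\|\mathbf H\|_{\mathfrak F}\left(F+\sqrt K\|\mathbf E\|_2\right).$$

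Expanding the square and using Lemma 10 gives, with $C$ independent of $r$,

$$D\ge(T^2-CKT)F^2-CKT^2\lambda_{r+1}^2+\tfrac12\|\mathbf B\|_{\mathfrak F}^2.$$

The eigenvalues $\mu_j$ of $\mathbf M$ are at least $T\lambda_j/4$ for $j\le r$, and they vanish for $j>r$. Hence

$$\|\mathbf B\|_{\mathfrak F}^2\ge\left(1-\frac{r-K}{T-K}\right)\sum_{K<j\le r}\mu_j^2\ge\frac{T^2s_2}{32}.$$

Since $s_2\ge(r-K)\lambda_{r+1}^2$, a large enough ratio $r/K$ yields

$$D\ge(T^2-CKT)(F^2+s_2/128).\tag{10}$$

*Step 2: consequences of (a).* Suppose that (a) and (b) hold. All our inequalities are homogeneous, and $\mathcal S(d)$ is closed under scaling. So for this value of $\mathbf X_0$ we may choose units in which $\widehat\sigma=1$ and $\bar g=N$.

By (a) and eq.(10), $F^2+s_2/128\le N+CKN/T$. Then eq.(9) gives $\tau\ge N-s_1-C\sqrt{N/T}$. Consequently,

$$\sum_{j>r}(\lambda_j-1)^2+\frac{s_2}{256}\le F^2-2\tau+N+\frac{s_2}{256}\le\frac{CKN}T+2s_1-\frac{s_2}{256}\le\frac{CKN}T+256r.$$

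As $T\le N$, we conclude that

$$\Delta\le CKN/T,\qquad\lambda_{r+1}^2\le CN/T,\qquad\|\mathbf E\|_2\le C\sqrt{NT}.\tag{11}$$

*Step 3: consequences of (b).* We have $\tau\le g_T+\|\mathbf E\|_2\le N+\|\mathbf E\|_2$. For large $C_2$, this gives

$$\mathbf q^\top\mathbf M\mathbf q\ge T\widehat\theta-2\|\mathbf E\|_2\ge T\widehat\theta/2.$$

Also $\sum_{j\le r}(\mathbf z_j^\top\mathbf q)^2\le4T$. By Hölder's inequality,

$$\|\mathbf\Sigma\mathbf v\|^2\ge\sum_{j\le r}\lambda_j^3(\mathbf z_j^\top\mathbf q)^2\ge\frac{(T\widehat\theta/2)^3}{(4T)^2}=\frac{T\widehat\theta^3}{128}.$$

On the other hand, $\|\mathbf v\|^2=N+T\widehat\theta\le2T\widehat\theta^3/C_2^2$. So Theorem 8 applies, and $\|\mathbf w\|^2\ge cT\widehat\theta^3$. By Hölder's inequality, eq.(7) and eq.(11),

$$\mathbb E[m\mid\mathbf X_0]=\|\mathbf w\|_4^4\ge\frac{\|\mathbf w\|^6}{\|\mathbf w\|_1^2}\ge\frac{cT^3\widehat\theta^6}{KdN}.$$

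Given $\mathbf X_0$, the statistic $m$ is a Gaussian polynomial of degree at most 8. By the Carbery–Wright inequality, (c) has conditional probability at most $0.01$ when $C_3$ is large. This proves part i.

**Part ii.** Choose units with $\sigma=1$, and let $\vartheta=\|\mathbf L\mathbf L^\top\|_2$. By eq.(8), $\vartheta^2\ge C_0N/T\ge C_0$. Now write

$$\mathbf G=N\mathbf I+\mathbf E+\mathbf R,\qquad\mathbf E=\sum_j(\mathbf z_j\mathbf z_j^\top-\mathbf I),\qquad\mathbf R=\sum_{j\le K}(\lambda_j-1)\mathbf z_j\mathbf z_j^\top.$$

With probability at least $0.98$, Lemma 10 holds with $F^2=N$ and $\lambda=1$, and the singular value bound holds for $(\mathbf z_1,\dots,\mathbf z_K)$. In particular, $T\vartheta/4\le\|\mathbf R\|_2\le4T\vartheta$.

The number $(T-K)\bar g$ is the least trace of $\mathbf G$ on a subspace of codimension $K$. Hence

$$|\bar g-N|\le\frac{|\mathrm{tr}\,\mathbf E|+K\|\mathbf E\|_2}{T-K},\qquad|\widehat\sigma^2-1|\le\frac{CK}{\sqrt{NT}}\le\frac{CK}T.$$

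Since $D\le\|\mathbf E\|_{\mathfrak F}^2\le N(T^2+CT)$, condition (a) holds for a large absolute $C_1$. Since $\|\mathbf E\|_2\le C\sqrt{NT}$, we have $\widehat\theta\ge\vartheta/8$, and (b) holds.

It remains to check (c). The coordinates of $\mathbf v$ and the identity $\|\mathbf v\|^2=g_1$ give

$$\|\mathbf v\|^2\le\mathbf v^\top\mathbf\Sigma\mathbf v\le CT\vartheta^2,\qquad\|\mathbf L\mathbf L^\top\mathbf v\|^2\le CT\vartheta^3.$$

Write $\mathbf w=\mathbf L\mathbf L^\top\mathbf v+(1-\widehat\sigma^2)\mathbf v$. Using eq.(1) and $K\le\min(T,\sqrt N)$,

$$\|\mathbf w\|_4^4\le\frac{C\Lambda T^2\vartheta^6}N+\frac{CK^4\vartheta^4}{N^2}\le\frac{C\Lambda T^2\vartheta^6}N.$$

The conditional second moment matrix of each $\mathbf y^{(k)}$ is

$$\mathbf w\mathbf w^\top+\frac{(\mathbf v^\top\mathbf\Sigma\mathbf v)\mathbf\Sigma+\mathbf\Sigma\mathbf v\mathbf v^\top\mathbf\Sigma}T\preceq C\vartheta^2\mathbf I+\mathbf\Xi,\qquad\mathbf\Xi=\mathbf w\mathbf w^\top+C\vartheta^2\mathbf L\mathbf L^\top.$$

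By eq.(1), $\sum_i(\mathbf L\mathbf L^\top)_{ii}^2\le\Lambda K^2\vartheta^2/N$. Thus $\sum_i\Xi_{ii}^2\le C\Lambda T^2\vartheta^6/N$.

The quantity $\mathbb E[m^2\mid\mathbf X_0]$ is the sum of the fourth powers of the entries of the second moment matrix. By the Schur product theorem, this sum is monotone on positive semidefinite matrices. Since $\Xi_{ij}^4\le\Xi_{ii}^2\Xi_{jj}^2$, it is at most $CN\vartheta^8+C(\sum_i\Xi_{ii}^2)^2$. So with conditional probability at least $0.99$,

$$|m|\le C\sqrt N\vartheta^4+\frac{C\Lambda T^2\vartheta^6}N.$$

For large $C_0$, the third term of eq.(8) puts the first summand below half the threshold in (c). The first term of eq.(8) does the same for the second summand. □

### 4.5 Sample Complexity and Use of the Test

*Proof of Theorem 2.* The class $\mathcal F(K,\theta,\Lambda)$ contains the one-factor model $\mathbf I+\theta\mathbf 1\mathbf 1^\top/N$. If $T\le d/160$, Theorem 4 gives a mixture over $\mathcal S(d)$ within total variation $1/8$ of it. The two worst-case error probabilities of any test then sum to at least $7/8$. This proves the lower bound.

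If $\theta\ge N^{3/4}$, the right side of eq.(8) is at most $3C_0\Lambda Kd$. Theorem 11 with five batches of that size proves the upper bound. □

**Remark 12.** *Only condition (c) involves $d$, and it is monotone in $d$. One computation therefore tests all degrees at once. For any Gaussian model of degree $d_0\ge1$, with probability at least $9/10$ every rejected value of $d$ is smaller than $d_0$. This is a lower confidence bound for the degree that assumes nothing about the covariance. For fixed $K$ and $\Lambda$, strong spikes make the bound of order $T$. By Theorem 4, no valid bound can be of larger order on such data.*

## 5 Concluding Remarks

For a fixed number of strong, delocalized factors, $T\le N$ samples can exclude graphs of degree up to a constant multiple of $T$, and no more. The singular value decomposition that makes the Riccati estimator fast also reaches this limit.

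Several questions remain open. Our bounds do not match in their dependence on $K$. For weaker spikes, the term $N/\theta^2$ in eq.(8) is the familiar scale for detecting a spike at all (Onatski et al., 2013). The third term dominates only in the range $N^{3/8}d^{-1/4}\lesssim\theta\lesssim N^{3/4}/d$, and we do not claim that it is optimal there.

The lower bound allows unequal noise variances, but the power of our test is proved only for equal ones. The test concerns maximum degree, and graphs with a few large hubs may be harder to exclude. Theorem 7 is asymptotic and covers equal loadings only. Finally, we have not calibrated the constants or run experiments.
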